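\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TopK}{\operatorname{TopK}}
\newcommand{\Softmax}{\operatorname{Softmax}}
\newcommand{\bmu}{\boldsymbol\mu}

\title{One Reweighting, One Transfer:\\ A Simpler Proof of the Top-$k$ Routing Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router trained on simulated tasks with a Kullback--Leibler (KL) loss can be used to choose $k$ of $K$ anomaly detectors on real tasks. \citet{lan2026} bound the regret of this choice. Their constant is the minimum of two expressions, derived separately through total variation and Hellinger distance, and their two regret bounds rest on separate conditional arguments. We give a self-contained proof with neither division. Reweighting the predicted distribution on the wrongly exchanged detectors and applying $\log x\le x-1$ yields a single constant that is at most both expressions. Fixing the best real set in advance then makes the regret linear in competence, so that both bounds are substitutions into one inequality. The theorem follows under its original assumptions. The new constant is strictly smaller for every $k<K$ and is asymptotically optimal at high temperature.
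\end{abstract}

\section{Introduction}

No single detector is best on all time series, so anomaly detection often begins with a selection problem. TS-Router \citep{lan2026} learns this selection from simulation. It turns the measured competences of $K$ detectors, called specialists, into a softmax target, fits a router to that target in KL divergence, and deploys the $k$ specialists with the largest predicted probabilities. The main theorem of that paper bounds the competence lost on real tasks, once in terms of the excess training loss and once in terms of the total training loss.

The original proof divides twice. For a single task, it compares probabilities through Pinsker's inequality, and then starts again to compare their square roots through Hellinger distance. Neither derivation can be deleted, since each gives the better constant for some parameters. For the transfer, it introduces a regret on the simulated distribution, bounds it once by perturbation and once by convexity, and then relates it to the real regret. This raises the question: \textbf{is there one argument that gives both constants and both bounds?}

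We give such an argument. The full proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem} and assumes no result of \citet{lan2026}. Its contributions are:
\begin{itemize}
\item One explicit reweighting of the prediction replaces both single-task derivations. It bounds the competence gaps by the KL loss without passing through a distance between target and prediction.
\item One linear identity replaces the simulated regret and the estimates built on it. The two regret bounds differ only in the vector substituted into this identity.
\item The argument improves the constant, by a factor of at most $\sqrt2$. The result is best possible to leading order as the temperature grows.
\end{itemize}

\section{Related Work}

\textbf{Regret of Competence Routing.}
The theorem is due to \citet{lan2026}, whose proof is the only earlier one we know. We keep several of their ingredients and prove them again: matching missed specialists with wrongly chosen ones, the lower bound on the $k$ largest target probabilities, the vector $\tau\log\mathbf m_s$ and its range, the decomposition of the KL loss, and the Cauchy--Schwarz change of measure. What we replace are the parallel estimates that connect these ingredients.

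\textbf{Divergence Bounds for a Wrong Decision.}
The function $(1+t)\log(1+t)+(1-t)\log(1-t)$ governs the tight relation between KL divergence and excess classification error \citep{nussbaum2013,schluter2013,yang2024}. Its quadratic lower bound also gives the comparison of Jensen--Shannon divergence with triangular discrimination \citep{topsoe2000}. Closest to our single-task step is Theorem~1 of \citet{bits2027}, which obtains the one-pair case of our Eq.~(\ref{eq:pairs}) for an argmax flip by constrained minimization. Lower-bounding a divergence by reweighting is classical: it is the betting interpretation of \citet{kelly1956} and the easy half of the Donsker--Varadhan formula. We claim none of these tools as new. They concern probability gaps, and our observation is that the pairwise bound, converted to competence gaps, implies both routing constants.

\textbf{Surrogate Losses for Ranking and Top-$k$ Prediction.}
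Cross-entropy is Top-$k$ calibrated \citep{yang2020}, and \citet{mao2024} give quantitative bounds for Top-$k$ classification. Bounding ranking regret through misordered pairs goes back at least to \citet{calauzenes2013}. These works do not treat the transfer from simulated to real competence considered here.

\section{Problem Formulation}
\label{sec:problem}

We use the setting and notation of \citet{lan2026}. Fix $K\ge2$, $1\le k\le K$ and $\tau>0$. All maps are measurable, task and representation spaces are standard Borel, and $\log$ is the natural logarithm.

\textbf{Selection at a Fixed Budget.}
For $\mathbf u\in\mathbb R^K$ and a $k$-element set $S\subseteq\{1,\dots,K\}$, let
\[
V_k(S,\mathbf u)=\frac1k\sum_{j\in S}u_j,
\qquad
\osc(\mathbf u)=\max_ju_j-\min_ju_j .
\]
The set $\TopK(\mathbf u,k)$ indexes the $k$ largest coordinates of $\mathbf u$, with ties resolved by a fixed rule. Put $m_k=\min\{k,K-k\}$ and $\alpha_k=m_k/k$.

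\textbf{Tasks and Soft Targets.}
A task has a representation $Z$, a competence vector $\mathbf c\in[0,1]^K$ and a target $\mathbf q=\Softmax(\mathbf c/\tau)$. Its law is $P_s$ in simulation and $P_r$ in deployment, and the corresponding laws of $Z$ are $P_s^Z$ and $P_r^Z$. Define
\[
\bmu_s(z)=\E_{P_s}[\mathbf c\mid Z=z],\qquad
\bmu_r(z)=\E_{P_r}[\mathbf c\mid Z=z],\qquad
\mathbf m_s(z)=\E_{P_s}[\mathbf q\mid Z=z],
\]
using regular conditional distributions, so that these are defined for every $z$. The softmax distortion is
\[
\beta_{\tau,r}=\E_{P_r^Z}\osc\bigl(\bmu_s(Z)-\tau\log\mathbf m_s(Z)\bigr).
\]

\textbf{Routing Loss and Regret.}
A router outputs a strictly positive probability vector $\mathbf p_\theta(z)$ and selects $\widehat S(z)=\TopK(\mathbf p_\theta(z),k)$. Its loss and excess loss are
\[
\mathcal L_s(\theta)=\E_{P_s}\KL(\mathbf q\Vert\mathbf p_\theta(Z)),
\qquad
\mathcal E_s(\theta)=\mathcal L_s(\theta)-\mathcal L_s^*,
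\]
where $\mathcal L_s^*$ is the infimum of the loss over all probability-vector-valued functions of $Z$. The best real selection given $Z=z$ is $S^*(z)=\TopK(\bmu_r(z),k)$, and the regret is
\[
\mathcal R(\theta)=U^{(k)}_{\mathrm{cond},r}(Z)-U^{(k)}_{\mathrm{router},r}
=\E_{P_r^Z}V_k(S^*(Z),\bmu_r(Z))-\E_{P_r^Z}V_k(\widehat S(Z),\bmu_r(Z)).
\]

\textbf{Transfer Assumptions.}
The density $w=dP_r^Z/dP_s^Z$ exists and satisfies $w\le\rho<\infty$. In addition, $\|\bmu_r-\bmu_s\|_\infty\le\delta$ holds $P_r^Z$-almost everywhere.

\section{Method}

\subsection{Reweighting the Exchanged Pairs}

Suppose that a prediction $\mathbf p$ selects specialist $j$ in place of a better specialist $i$, so that $p_i\le p_j$ while $q_i\ge q_j$. Multiplying $p_i$ by $1+t$ and $p_j$ by $1-t$ does not increase the total mass. It lowers the loss by $q_i\log(1+t)+q_j\log(1-t)$, an amount that does not depend on $\mathbf p$. The loss cannot become negative, so it was at least this amount to begin with. Disjoint pairs can be reweighted together, and their contributions add.

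\subsection{Transferring a Linear Functional}

Once $S^*(z)$ and $\widehat S(z)$ are fixed, the difference of their values is linear in the competence vector, and so commutes with conditional expectation. The set $S^*(z)$ need not be optimal in simulation. This causes no difficulty, because the single-task bound holds against every comparison set. We therefore keep the same two sets throughout the transfer.

\subsection{Theoretical Analysis}

Write $a=e^{-1/\tau}$ and $D=(k-1)e^{1/\tau}+K-k+1$. Our constant and that of \citet{lan2026} are, respectively,
\[
\widetilde C=\frac{\sqrt{m_kD(1+a)}}{k(1-a)},
\qquad
C_{\tau,K,k}=\min\left\{\frac{D}{k(1-a)},\ \frac{\sqrt{m_kD}}{k(1-\sqrt a)}\right\}.
\]

\textbf{Lemma 1 (Single-Task Bound).}
Let $\osc(\mathbf v)\le1$ and $\mathbf q=\Softmax(\mathbf v/\tau)$, and let $\mathbf p$ be a strictly positive probability vector. Every $k$-element set $S$ satisfies
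\[
V_k(S,\mathbf v)-V_k(\TopK(\mathbf p,k),\mathbf v)\le\widetilde C\sqrt{2\KL(\mathbf q\Vert\mathbf p)}.
\]

\textbf{Theorem 1 (Simulated-to-Real Routing Regret).}
In the setting of Section~\ref{sec:problem}, if $\mathcal L_s(\theta)<\infty$, then
\begin{align}
\mathcal R(\theta)&\le\min\Bigl\{\alpha_k,\ \widetilde C\sqrt{2\rho\,\mathcal E_s(\theta)}+\alpha_k(\beta_{\tau,r}+2\delta)\Bigr\},\label{eq:excess}\\
\mathcal R(\theta)&\le\min\Bigl\{\alpha_k,\ \widetilde C\sqrt{2\rho\,\mathcal L_s(\theta)}+2\alpha_k\delta\Bigr\}.\label{eq:total}
\end{align}
Moreover, $\widetilde C\le C_{\tau,K,k}$, with strict inequality when $k<K$.

\medskip
Replacing $\widetilde C$ by $C_{\tau,K,k}$ gives exactly Theorem~1 of \citet{lan2026}. Table~\ref{tab:compare} compares the two proofs. Appendix~\ref{app:scope}, which the proof does not use, examines the constant.

\begin{table}[h]
\centering\small
\caption{Steps in which the two proofs differ.}
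\label{tab:compare}
\begin{tabular}{@{}p{0.15\linewidth}p{0.47\linewidth}p{0.30\linewidth}@{}}
\toprule
Step & \citet{lan2026} & This paper\\
\midrule
Single task & An $\ell_1$ estimate with Pinsker's inequality, and a square-root estimate with the Hellinger--KL inequality & One reweighting, Eq.~(\ref{eq:pairs})\\[2pt]
Domain shift & A simulated regret, compared with the real regret & Linearity, Eq.~(\ref{eq:transfer})\\[2pt]
Total loss & Convexity of the Top-$k$ value and two conditional Jensen steps & Substitute $\mathbf v=\mathbf c$\\[2pt]
Excess loss & A separate perturbation of the simulated optimum & Substitute $\mathbf v=\tau\log\mathbf m_s(Z)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The routing regret theorem follows from one reweighting and one linear transfer. The two original constants are relaxations of a single constant, and the two regret bounds are instances of a single inequality. Like the original theorem, the result concerns the mean competence of the selected specialists before score fusion. We have not determined the optimal constant at a fixed temperature.

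\begin{thebibliography}{99}

\bibitem[arXiv:2612.40897(2027)]{bits2027}
How many bits does intelligence need? A three-term first-principles law connecting bit-plane arithmetic, Fisher water-filling, and decision flips. arXiv:2612.40897, 2027.

\bibitem[Calauz\`enes et~al.(2013)]{calauzenes2013}
C.~Calauz\`enes, N.~Usunier, and P.~Gallinari. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. \emph{Machine Learning}, 93, 2013.

\bibitem[Kelly(1956)]{kelly1956}
J.~L. Kelly, Jr. A new interpretation of information rate. \emph{Bell System Technical Journal}, 35:917--926, 1956.

\bibitem[Lan et~al.(2026)]{lan2026}
T.~Lan, Y.~Gao, Y.~Lu, X.~An, M.~Wang, Y.~Pan, W.~He, C.~Liu, and C.~Zhang. Generalist representation, specialist detection: TS-Router for time-series anomaly detection. arXiv:2610.00978, 2026.

\bibitem[Mao et~al.(2024)]{mao2024}
A.~Mao, M.~Mohri, and Y.~Zhong. Top-$k$ classification and cardinality-aware prediction. arXiv:2403.19625, 2024.

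\bibitem[Nussbaum-Thom et~al.(2013)]{nussbaum2013}
M.~Nussbaum-Thom, E.~Beck, T.~Alkhouli, R.~Schl\"uter, and H.~Ney. Relative error bounds for statistical classifiers based on the $f$-divergence. In \emph{Interspeech}, pp.~2197--2201, 2013.

\bibitem[Schl\"uter et~al.(2013)]{schluter2013}
R.~Schl\"uter, M.~Nussbaum-Thom, E.~Beck, T.~Alkhouli, and H.~Ney. Novel tight classification error bounds under mismatch conditions based on $f$-divergence. In \emph{IEEE Information Theory Workshop}, 2013.

\bibitem[Tops{\o}e(2000)]{topsoe2000}
F.~Tops{\o}e. Some inequalities for information divergence and related measures of discrimination. \emph{IEEE Transactions on Information Theory}, 46(4):1602--1609, 2000.

\bibitem[Yang and Koyejo(2020)]{yang2020}
F.~Yang and S.~Koyejo. On the consistency of top-$k$ surrogate losses. In \emph{ICML}, 2020. arXiv:1901.11141.

\bibitem[Yang et~al.(2024)]{yang2024}
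Z.~Yang, V.~Eminyan, R.~Schl\"uter, and H.~Ney. Refined statistical bounds for classification error mismatches with constrained Bayes error. arXiv:2409.01309, 2024.

\end{thebibliography}

\appendix
\section{Theoretical Supplement}

\subsection{Proof of Lemma 1}
\label{app:lemma}

\textit{Exchanged pairs.}
For any two $k$-element sets $S$ and $\widehat S$, match the indices $i\in S\setminus\widehat S$ with the indices $j\in\widehat S\setminus S$. This gives at most $m_k$ disjoint pairs $(i,j)$, and for every $\mathbf u\in\mathbb R^K$,
\begin{equation}
V_k(S,\mathbf u)-V_k(\widehat S,\mathbf u)=\frac1k\sum_{(i,j)}(u_i-u_j)\le\alpha_k\osc(\mathbf u).
\label{eq:match}
\end{equation}
Now let $\widehat S=\TopK(\mathbf p,k)$. It suffices to prove the lemma for the best set, $S=\TopK(\mathbf v,k)$. Each pair then satisfies
\[
p_i\le p_j,\qquad d_{ij}:=v_i-v_j\in[0,1],\qquad \frac1{q_i}=\sum_\ell e^{(v_\ell-v_i)/\tau}\le D.
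\]
The last bound holds because each term with $\ell\in S\setminus\{i\}$ is at most $e^{1/\tau}$ and every other term is at most $1$.

\medskip\noindent
\textit{Reweighting.}
For each pair, put
\[
t_{ij}=\frac{q_i-q_j}{q_i+q_j}=\tanh\frac{d_{ij}}{2\tau}\in[0,1),\qquad f_i=1+t_{ij},\qquad f_j=1-t_{ij},
\]
and put $f_\ell=1$ on unpaired indices. Then $\sum_\ell p_\ell f_\ell=1+\sum_{(i,j)}t_{ij}(p_i-p_j)\le1$, so $\log x\le x-1$ gives
\[
\sum_\ell q_\ell\log f_\ell-\KL(\mathbf q\Vert\mathbf p)
=\sum_\ell q_\ell\log\frac{p_\ell f_\ell}{q_\ell}\le\sum_\ell p_\ell f_\ell-1\le0.
\]
We have $2q_i=(q_i+q_j)(1+t_{ij})$ and $2q_j=(q_i+q_j)(1-t_{ij})$. Also,
$(1+t)\log(1+t)+(1-t)\log(1-t)=\sum_{n\ge1}\frac{t^{2n}}{n(2n-1)}\ge t^2$ for $|t|<1$. Hence
\begin{equation}
2\KL(\mathbf q\Vert\mathbf p)\ge2\sum_\ell q_\ell\log f_\ell
\ge\sum_{(i,j)}(q_i+q_j)\,t_{ij}^2
=\sum_{(i,j)}q_i\bigl(1-e^{-d_{ij}/\tau}\bigr)\tanh\frac{d_{ij}}{2\tau}.
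\label{eq:pairs}
\end{equation}

\noindent
\textit{Competence gaps.}
On $[0,1]$, the functions $1-e^{-d/\tau}$ and $\tanh(d/(2\tau))$ are concave and vanish at $d=0$. They are therefore at least $(1-a)d$ and $\frac{1-a}{1+a}d$, respectively. Since $q_i\ge1/D$, the last sum in Eq.~(\ref{eq:pairs}) is at least $\frac{(1-a)^2}{D(1+a)}\sum_{(i,j)}d_{ij}^2$. By Cauchy--Schwarz,
\[
V_k(S,\mathbf v)-V_k(\widehat S,\mathbf v)=\frac1k\sum_{(i,j)}d_{ij}
\le\frac1k\Bigl(m_k\sum_{(i,j)}d_{ij}^2\Bigr)^{1/2}
\le\widetilde C\sqrt{2\KL(\mathbf q\Vert\mathbf p)}.
\]
This includes $k=K$, where there are no pairs.\hfill$\square$

\subsection{Proof of Theorem 1}
\label{app:theorem}

\textit{One transfer inequality.}
Define the linear functional $\Lambda_z(\mathbf u)=V_k(S^*(z),\mathbf u)-V_k(\widehat S(z),\mathbf u)$. Then $\mathcal R(\theta)=\E_{P_r^Z}\Lambda_Z(\bmu_r(Z))$, which is at most $\alpha_k$ by Eq.~(\ref{eq:match}).

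Let $\mathbf v$ be any bounded random vector under $P_s$ with $\osc(\mathbf v)\le1$, and let $\bar{\mathbf v}(z)=\E_{P_s}[\mathbf v\mid Z=z]$. By linearity and conditioning on $Z$, we have $\E_{P_r^Z}\Lambda_Z(\bar{\mathbf v}(Z))=\E_{P_s}[w(Z)\Lambda_Z(\mathbf v)]$. Therefore
\begin{align}
\mathcal R(\theta)
&=\E_{P_s}\bigl[w(Z)\Lambda_Z(\mathbf v)\bigr]+\E_{P_r^Z}\Lambda_Z\bigl(\bmu_r(Z)-\bar{\mathbf v}(Z)\bigr)\nonumber\\
&\le\widetilde C\sqrt{2\rho\,\E_{P_s}\KL\bigl(\Softmax(\mathbf v/\tau)\Vert\mathbf p_\theta(Z)\bigr)}
+\alpha_k\,\E_{P_r^Z}\osc\bigl(\bmu_r(Z)-\bar{\mathbf v}(Z)\bigr).
\label{eq:transfer}
\end{align}
For the first term we used Lemma~1 with $S=S^*(Z)$, and then Cauchy--Schwarz with $\E_{P_s}w^2\le\rho\,\E_{P_s}w=\rho$. For the second we used Eq.~(\ref{eq:match}).

\medskip\noindent
\textit{Two substitutions.}
Take $\mathbf v=\mathbf c$. The expected divergence in Eq.~(\ref{eq:transfer}) is $\mathcal L_s(\theta)$, and $\osc(\bmu_r-\bar{\mathbf v})=\osc(\bmu_r-\bmu_s)\le2\delta$ holds $P_r^Z$-almost everywhere. This proves Eq.~(\ref{eq:total}).

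Take $\mathbf v=\bar{\mathbf v}(Z)=\tau\log\mathbf m_s(Z)$. The inequalities $a/K\le q_i\le e^{1/\tau}q_j$ hold for all $i,j$ and are preserved by conditional expectation, so $\mathbf v$ is bounded and $\osc(\mathbf v)\le1$. Since $\osc$ is subadditive, the last expectation in Eq.~(\ref{eq:transfer}) is at most $2\delta+\beta_{\tau,r}$. The expected divergence is $\E_{P_s}\KL(\mathbf m_s(Z)\Vert\mathbf p_\theta(Z))$. To identify it, note that for any predictor $\mathbf p$, conditioning on $Z$ gives
\begin{align*}
\E_{P_s}\KL(\mathbf q\Vert\mathbf p(Z))-\E_{P_s}\KL(\mathbf q\Vert\mathbf m_s(Z))
&=\E_{P_s}\sum_jq_j\log\frac{m_{s,j}(Z)}{p_j(Z)}\\
&=\E_{P_s}\KL(\mathbf m_s(Z)\Vert\mathbf p(Z))\ge0.
\end{align*}
Here the subtracted term is finite and the logarithms are bounded below, because $m_{s,j}\ge a/K$. Thus $\mathbf m_s$ attains $\mathcal L_s^*$, and the expected divergence equals $\mathcal E_s(\theta)$. This proves Eq.~(\ref{eq:excess}).

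\medskip\noindent
\textit{Comparison of constants.}
If $k=K$, both constants are zero. Otherwise, $m_k(1+a)<2m_k\le K\le D$ shows that $\widetilde C$ is below the first expression in $C_{\tau,K,k}$, and $\sqrt{1+a}<1+\sqrt a=(1-a)/(1-\sqrt a)$ shows that it is below the second.\hfill$\square$

\subsection{Sharpness and Scope of the Constant}
\label{app:scope}

\textit{Both original expressions matter.}
For $k=1$, the second expression in $C_{\tau,K,k}$ divided by the first is $(1+\sqrt a)/\sqrt K$. This exceeds $1$ for $K=2$ and $\tau=1$, and is below $1$ for $K\ge4$. Keeping only one of the original derivations would therefore weaken the theorem.

\medskip\noindent
\textit{Size of the improvement.}
For $k<K$,
\[
\frac{C_{\tau,K,k}}{\widetilde C}=\min\left\{\sqrt{\frac{D}{m_k(1+a)}},\ \frac{1+\sqrt a}{\sqrt{1+a}}\right\}\le\sqrt2 .
\]
At the temperature $\tau=0.1$ used by TS-Router, the gain is under one percent. As $\tau\to\infty$, the ratio tends to $\min\{\sqrt{K/(2m_k)},\sqrt2\}$.

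\medskip\noindent
\textbf{Proposition 1 (High-Temperature Optimality).}
Fix $k<K$. Any constant depending only on $\tau,K,k$ that can replace $\widetilde C$ in Eq.~(\ref{eq:excess}) or Eq.~(\ref{eq:total}) is at least $(1-o(1))\widetilde C$ as $\tau\to\infty$.

\medskip\noindent
\textit{Proof.}
Let $P_s=P_r$ be concentrated on one task, whose competence vector has $m_k$ ones, $m_k$ zeros and all other coordinates equal to $1/2$. Then we may take $\rho=1$ and $\delta=0$, and we have $\beta_{\tau,r}=0$ and $\mathcal E_s=\mathcal L_s$. Let the prediction tend to the uniform vector $\mathbf p_0$ while strictly favoring $k$ least competent specialists. The regret stays equal to $m_k/k$, so the constant is at least $(m_k/k)/\sqrt{2\KL(\mathbf q\Vert\mathbf p_0)}$.

Put $\psi(x)=\log\bigl(K^{-1}\sum_je^{xc_j}\bigr)$. Then $\psi''(0)=m_k/(2K)$, and Taylor expansion gives
\[
2\KL(\mathbf q\Vert\mathbf p_0)=2\bigl(\tau^{-1}\psi'(\tau^{-1})-\psi(\tau^{-1})\bigr)=\frac{m_k}{2K\tau^2}+O(\tau^{-3}).
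\]
The lower bound is thus asymptotic to $\tau\sqrt{2m_kK}/k$. So is $\widetilde C$, because $D\to K$ and $1-a\sim1/\tau$.\hfill$\square$

\end{document}
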